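# Tight Bounds for Local Max Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst case of the local max matching algorithm on unweighted simple graphs, with new random weights drawn in every iteration. An iteration leaves at most $9/32$ of the edges in expectation, and this constant is optimal. The previous bound was $1/2$, while a heuristic and experiments suggested $1/4$. Although $1/4$ is wrong for a single iteration, it correctly predicts the worst case number of iterations. On every graph with $m$ edges, the expected number is at most $\log_4 m+O(1)$. Complete graphs attain this up to the additive constant.

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m\ge1$ edges. A matching is a set of pairwise disjoint edges, and it is maximal if every edge of $G$ meets one of them. Parallel algorithms usually build a maximal matching in iterations, each of which scans the remaining edges and deletes some of them. Their work is governed by the fraction of edges that survive an iteration. The number of iterations governs how often the processors synchronize.

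We study the *local max* algorithm for unweighted graphs. In each iteration, every remaining edge draws a new independent uniform weight from $[0,1]$. An edge is matched if it is heavier than all other edges that share an end point with it. Matched nodes are then deleted together with their edges. Hoepman [7] obtained the weighted version from an idea of Preis [13], and Manne and Bisseling [11] gave parallel implementations. With random weights, local max is the independent set algorithm of Luby [10] (see also [1]) run on the line graph. Like the algorithm of Israeli and Itai [8], it therefore needs $O(\log n)$ expected iterations.

Birn, Osipov, Sanders, Schulz and Sitchinava [4] prove that at most $m/2$ edges survive an iteration in expectation. Métivier et al. [12] have the analogous bound for independent sets. The bound of [4] implies at most $\log_2m+O(1)$ expected iterations, and we know of no better constants for arbitrary graphs. In their Footnote 4, Birn et al. add a heuristic: if end points were deleted independently with probability $1/2$, a quarter of the edges would survive. They report that their measurements agree with this.

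Khoury, Purohit, Schild and Wang [9] confirm such behavior for regular bipartite graphs of large degree, where an iteration roughly halves almost all degrees. Other work gives asymptotic bounds for weights that are drawn only once [5,6], and for hypergraphs [14]. Here we ask which predictions of the one-quarter heuristic hold for *all* graphs.

**Our contributions.** We show that the worst case surviving fraction is exactly $9/32=0.28125$ (Section 2). The upper bound holds for every simple graph and has no error term. A family of graphs with five layers approaches it. Consequently, the expected number of remaining edges, summed over all iterations, is at most $32m/23<1.4m$. The bound from [4] is $2m$.

This gives about $0.547\log_2m$ iterations, whereas the heuristic predicts $0.5\log_2m$. In Section 3 we prove that here the heuristic is right. The worst case expected number of iterations is $\log_4m\pm O(1)$ among graphs with $m$ edges, and $\log_2n\pm O(1)$ among graphs with $n$ nodes. The proof uses a function of the degrees that shrinks, on every graph, at least as fast as the heuristic predicts for $\sum_v\deg(v)^{3/2}$. The additive constant we obtain is very large. For inputs of practical size, the explicit bound of Section 2 is the useful one.

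## 2 One Iteration of Local Max

Our first result is:

**Theorem 1.** *On every simple graph with $m$ edges, an iteration of local max leaves at most $9m/32$ edges in expectation. No smaller constant is valid, even for bipartite graphs.*

Let $T$ denote the number of iterations until no edge is left. By induction, at most $(9/32)^tm$ edges remain in expectation after $t$ iterations. These bounds sum to $32m/23$, and they give $\Pr[T>t]\le(9/32)^tm$.

We write $N(v)$ for the neighborhood of $v$ and $d_v$ for its degree. For an edge $e=uv$, let $N[e]$ be the set of the $d_u+d_v-1$ edges that contain $u$ or $v$. Let $X_e$ indicate that $e$ is matched. Then $e$ is matched with probability $s_e=1/|N[e]|$, and $v$ is matched with probability $p_v=\sum_{e\ni v}s_e\le1$.

### 2.1 Correlations

We start with a standard calculation for random orders.

**Lemma 1.** *If distinct edges $e,f$ share an end point, then $\operatorname{Cov}(X_e,X_f)=-s_es_f$. If they are disjoint and $c_{ef}$ edges join an end point of $e$ to an end point of $f$, then*
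$$\operatorname{Cov}(X_e,X_f)=\frac{s_es_f\,c_{ef}}{|N[e]\cup N[f]|}.$$

*Proof.* In the first case $X_eX_f=0$. In the second case, the union has size $U=1/s_e+1/s_f-c_{ef}$. Both edges can be matched only if one of them is the heaviest edge of the union. Given that $e$ is the heaviest, $e$ is matched, and the order of $N[f]$ is still uniform because $e\notin N[f]$. By symmetry, $\mathbb E[X_eX_f]=(s_f+s_e)/U=s_es_f(1+c_{ef}/U)$. ∎

For an edge $uv$, let $A$ indicate that $u$ is matched by an edge other than $uv$. Define $B$ in the same way for $v$. Put $a=\mathbb EA$ and $b=\mathbb EB$.

**Lemma 2.** *With $d=d_u$ and $\kappa=\frac{d-1}{d(d+1)}$, we have $\operatorname{Cov}(A,B)\le\kappa b$.*

*Proof.* It suffices to show $\operatorname{Cov}(A,X_f)\le\kappa s_f$ for each edge $f=vy$ with $y\ne u$. Let $W=N(u)\setminus\{v,y\}$. For $x\in W$, let $i_x=|N(x)\cap\{v,y\}|$ and $U_x=|N[ux]\cup N[f]|$. If $uy\notin E$, Lemma 1 gives equality in
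$$\frac{\operatorname{Cov}(A,X_f)}{s_f}\le\sum_{x\in W}\frac{s_{ux}(1+i_x)}{U_x}.\tag{1}$$
If $uy\in E$, the exact value has the additional term $\sum_{x\in W}s_{ux}/U_x-s_{uy}$. This term is at most zero, since $U_x\ge1/s_{uy}$ and $\sum_xs_{ux}\le1$. So (1) holds in both cases.

Put $J=\sum_{x\in W}i_x$. Counting the edges at $u$, the edge $f$, and the edges between $W$ and $\{v,y\}$ gives $U_x\ge d+1+J$. Since $d_x\ge1+i_x$, we also have
$$s_{ux}(1+i_x)\le\frac{1+i_x}{d+i_x}=\frac1d+\frac{i_x(d-1)}{d(d+i_x)}\le\frac1d+\kappa i_x.$$
The numerators in (1) thus sum to at most $(d-1)/d+\kappa J=\kappa(d+1+J)$. ∎

The next lemma is needed in Section 3.

**Lemma 3.** *For every $S\subseteq V$, the number of matched nodes in $S$ has variance at most $4|S|$.*

*Proof.* Fix an edge $f$ and consider $\sum_es_ec_{ef}$, taken over the edges $e$ disjoint from $f$. An edge leading from an end point of $f$ to a node $z\notin f$ contributes at most $p_z\le1$. So the sum is at most $|N[f]|$. By Lemma 1, the positive covariances $\operatorname{Cov}(X_e,X_f)$, including the one for $e=f$, sum to at most $2s_f$. The variance of $\sum_e|e\cap S|X_e$ is therefore at most $\sum_f4s_f|f\cap S|=4\sum_{v\in S}p_v\le4|S|$. ∎

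### 2.2 Proof of Theorem 1

**Upper bound.** Consider an edge $e=uv$. Name its end points so that $d_u\ge d_v$, and so that $a\ge b$ if the degrees are equal. Write
$$d=d_u,\qquad k=d_v-1,\qquad s=s_e=\frac1{d+k},\qquad\delta=a-b.$$
The edge survives if and only if $A=B=0$ and $X_e=0$. Since $X_e=1$ implies $A=B=0$, it survives with probability
$$P_e=(1-a)(1-b)-s+\operatorname{Cov}(A,B).\tag{2}$$

We correct $P_e$ by two quantities that cancel over the graph:
$$Z_1=(p_u-sd_u)+(p_v-sd_v),\qquad Z_2=p_u(p_u-sd_u)+p_v(p_v-sd_v).$$
Both sum to zero over all edges, because $\sum_{e\ni z}(p_z-s_ed_z)=0$ for every node $z$. Substituting $p_u=a+s$, $p_v=b+s$, $sd_u=1-ks$ and $sd_v=(k+1)s$ gives
$$Z_1=a+b+s-1,\qquad Z_2=(a+s)(a+s-1)+b(b+s)+ks\delta.$$
Expanding both sides now verifies that $P_e=\frac9{32}-\frac34Z_1+\frac12Z_2-R_e$, where
$$R_e=\tfrac12\left(\delta+s-\tfrac14\right)^2+\tfrac12ks\delta+\tfrac32sb-\operatorname{Cov}(A,B).$$
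It remains to show that $R_e\ge0$.

Let $\mu=\kappa/s=\frac{(d+k)(d-1)}{d(d+1)}$. Lemma 2 gives
$$R_e\ge\tfrac12\left(\delta+s-\tfrac14\right)^2+\tfrac12ks\delta+sb\left(\tfrac32-\mu\right).\tag{3}$$
Since $k\le d-1$, we have
$$\mu-\frac32\le\frac{d^2-9d+2}{2d(d+1)},\tag{4}$$
which is negative for $1\le d\le8$.

Suppose first that $d\le3$. If $d_u=d_v$, then $\delta\ge0$ and every term of (3) is nonnegative. Otherwise $k\le d-2\le1$ and $\mu\le2/3$. Using $\delta\ge-b$, we get $R_e\ge sb(\frac32-\frac23-\frac12)\ge0$.

Now let $d\ge4$. Minimizing over all real $\delta$ shows that the first two terms of (3) sum to at least
$$\frac{ks}8\bigl(1-(k+4)s\bigr)=\frac{ks^2(d-4)}8\ge0.$$
This suffices if $\mu\le3/2$. If $\mu>3/2$, then (4) gives $d\ge9$ and $\mu-\frac32\le\frac{d-8}{2d}$. Moreover, $\mu<(d+k)/d$ implies $k>d/2$, so $ks>1/3$. With $b\le1$ we obtain
$$R_e\ge s\left(\frac{d-4}{24}-\frac{d-8}{2d}\right)=s\,\frac{(d-8)^2+32}{24d}>0.$$

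**Tight instances.** For an integer $L\ge4$, take layers $V_0,\dots,V_4$ with $|V_i|=\binom4iL^{5+i}$. Give every node of $V_i$ exactly $iL^{5-i}$ neighbors in $V_{i-1}$ and $(4-i)L^{5-i}$ neighbors in $V_{i+1}$. Counted from either side, there are $4\binom3iL^{10}$ edges between $V_i$ and $V_{i+1}$. No prescribed degree exceeds the size of the opposite layer, so the required simple biregular graphs exist. Their union is bipartite.

Nodes of $V_i$ have degree $4L^{5-i}$. As $L\to\infty$, the edges from $v\in V_i$ to $V_{i+1}$ contribute $(4-i)/4+o(1)$ to $p_v$, and the edges to $V_{i-1}$ contribute $o(1)$. Hence $1-p_v\to i/4$. There are no triangles, so Lemma 1 gives $\operatorname{Cov}(A,B)\ge0$. By (2), an edge between $V_i$ and $V_{i+1}$ survives with probability at least $i(i+1)/16-o(1)$.

The four edge classes have sizes in the ratio $1:3:3:1$. The expected surviving fraction is thus at least
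$$\frac{1\cdot0+3\cdot2+3\cdot6+1\cdot12}{8\cdot16}-o(1)=\frac9{32}-o(1).$$
This completes the proof. ∎

## 3 The Number of Iterations

**Theorem 2.** *There is an absolute constant $C$ such that, for every simple graph with $m\ge1$ edges and every integer $t\ge0$,*
$$\Pr[T>t]\le C\left(m/4^t\right)^{5/4}.$$
*In particular, $\mathbb ET\le\log_4m+O(1)\le\log_2n+O(1)$. On the complete graph with $n$ nodes, $\mathbb ET\ge\log_2n-O(1)$.*

The idea is to follow $\sum_vd_v^{3/2}$ instead of the number of edges. In the heuristic, half of the nodes survive and their degrees are halved. The sum then shrinks by the factor
$$\lambda=2^{-5/2}.$$
We will see that its expectation is $O(m^{5/4})$ after the first iteration. Shrinking by $\lambda$ thus leads to $\log_4m$ iterations.

Correlations are significant at nodes of small degree, so we fade these nodes out of the sum and treat them separately. Fix $K=10^{16}$. Call a node *heavy* if its current degree is at least $K$, and *light* otherwise. For real $d\ge0$ define
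$$\omega(d)=\frac{d^{1/4}}{d^{1/4}+\sqrt K},\qquad g(d)=\begin{cases}\sqrt d\,\omega(d)&\text{if }d\ge K,\\0&\text{if }d<K,\end{cases}\qquad h(d)=\sqrt d\,\omega(d)^2.$$
For $d>0$, the functions $g(d)/\sqrt d$ and $h(d)$ are nondecreasing, and $h(d)/d$ is decreasing. Our potential is $\Phi=\sum_vd_vg(d_v)$. Primes denote values after one iteration.

**Lemma 4.** *On every simple graph, $\mathbb E\Phi'\le\lambda\Phi$.*

We prove this in Sections 3.1 and 3.2, where isolated nodes are ignored.

### 3.1 The Contribution of a Heavy Node

For adjacent nodes put
$$\theta_{vu}=\frac{d_u-d_v}{d_u+d_v}=-\theta_{uv}\in(-1,1).$$
Let $x_v$ and $\sigma_v^2$ be the mean and the variance of $\theta_{vu}$ for a uniformly chosen $u\in N(v)$. Let $y_v$ be the mean of $x_u$ over $u\in N(v)$, and let $\xi_v=\max(-x_v,0)$. Finally put $q_v=(1+x_v)/2$ and $r_v=(1+y_v)/2$. Then
$$q_v=\frac1{d_v}\sum_{u\in N(v)}\frac{d_u}{d_u+d_v}=1-\sum_{u\in N(v)}\frac1{d_u+d_v}\ge1-p_v.\tag{5}$$
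Thus $q_v$ bounds the probability that $v$ stays unmatched. Likewise, $r_v$ bounds the expected fraction of its neighbors that stay unmatched. Define
$$F(z)=1+\tfrac32z+\tfrac34z^2.$$

**Lemma 5.** *Let $v$ be heavy. Omitting the index $v$ and the argument $d=d_v$ of $\omega$, $g$ and $h$, we have*
$$\frac{\mathbb E[d'g(d')]}{\lambda d}\le gF(x+y)-h\left(\frac{x+x^2}2+\frac{\xi^2}4\right)-\frac{(1-\omega)g}{400}+\frac{23g}{\sqrt d}.$$

*Proof.* Let $I$ indicate that $v$ stays unmatched, and let $Y$ be the fraction of its neighbors that stay unmatched. Then $d'=IYd$. For $0<\tau\le1$, convexity of the reciprocal gives
$$\frac{\omega(\tau^4d)}{\omega}=\frac{\tau}{\omega\tau+1-\omega}\le\omega+(1-\omega)\tau.\tag{6}$$
Hence
$$d'g(d')\le dg\,I\left(\omega Y^{3/2}+(1-\omega)Y^{7/4}\right).$$
For $\alpha\in\{3/2,7/4\}$ we have $Y^\alpha\le r^\alpha+2\max(Y-r,0)$. Also $\mathbb EY\le r$, and $\operatorname{Var}Y\le4/d$ by Lemma 3. Therefore $\mathbb E[IY^\alpha]\le qr^\alpha+4/\sqrt d$.

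Since $4/\lambda<23$ and $h=\omega g$, the lemma follows from the two inequalities
$$qr^{3/2}/\lambda\le F(x+y)-\frac{x+x^2}2-\frac{\xi^2}4,\tag{7}$$
$$qr^{7/4}/\lambda\le F(x+y)-\frac1{400}.\tag{8}$$

The left side of (7) equals $(1+x)(1+y)^{3/2}$, which is at most $(1+x)(1+y)(1+y/2)$. Moreover,
$$F(x+y)-\frac x2-(1+x)(1+y)\left(1+\frac y2\right)=\frac{3x^2+y^2-2xy^2}4.$$
For $x\le0$ this is at least $3x^2/4$. For $x\ge0$ it is at least $x^2/2$, because $2xy^2\le2x|y|\le x^2+y^2$. This proves (7).

For (8), let $z=q+r\in(0,2)$, so that $F(x+y)=1-3z+3z^2\ge1/4$. The weighted AM–GM inequality gives
$$qr^{7/4}\le\tfrac4{11}\left(\tfrac7{11}\right)^{7/4}z^{11/4}\le0.94\,\lambda z^{11/4}.$$
The derivative of $(1-3z+3z^2)/z^{11/4}$ has the sign of $-(9z^2-21z+11)$. Its minimum on $(0,2]$ is therefore attained at $z=(7-\sqrt5)/6$ or at $z=2$. The values there are $0.960\ldots$ and $1.040\ldots$, and both exceed $0.95$. Thus $qr^{7/4}/\lambda\le\frac{94}{95}F(x+y)\le F(x+y)-\frac1{380}$. ∎

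### 3.2 Summing over the Graph

The terms of Lemma 5 can be large at individual nodes. The next two lemmas control their sums. The first is the main step. It moves the term of each node to its neighbors, where a quantitative form of Chebyshev's sum inequality applies. Put $D_u=d_u(1+x_u)/(1-x_u)$.

**Lemma 6.** $\displaystyle\sum_vd_vg(d_v)F(x_v+y_v)\le\Phi-\frac34\sum_ud_u\,g(D_u)\,\sigma_u^2.$

*Proof.* Write $\Delta_{uv}=\theta_{uv}-x_u\in(-2,2)$. Then $x_v+y_v$ is the mean of $-\Delta_{uv}$ over $u\in N(v)$. Since $F$ is convex, the left side is at most
$$\sum_u\sum_{v\in N(u)}g(d_v)F(-\Delta_{uv})=\Phi-\frac34\sum_u\sum_{v\in N(u)}g(d_v)\,\Delta_{uv}(2-\Delta_{uv}).$$

Fix $u$ and $v\in N(u)$, and write $\Delta=\Delta_{uv}$. From $d_v=d_u(1+\theta_{uv})/(1-\theta_{uv})$ we get
$$\ln\sqrt{d_v/D_u}=\int_{x_u}^{x_u+\Delta}\frac{dz}{1-z^2}.$$
Among intervals of a given length, the integral of $1/(1-z^2)$ is smallest on the one centered at zero. Hence $\sqrt{d_v/D_u}\ge\frac{2+\Delta}{2-\Delta}$ if $\Delta\ge0$, and the reverse inequality holds if $\Delta\le0$. As $g(d)/\sqrt d$ is nondecreasing, both cases give
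$$g(d_v)\,\Delta(2-\Delta)\ge g(D_u)\,\Delta(2+\Delta).$$
Now sum over $v\in N(u)$, using $\sum_v\Delta_{uv}=0$ and $\sum_v\Delta_{uv}^2=d_u\sigma_u^2$. ∎

**Lemma 7.** $\displaystyle\sum_{v\text{ heavy}}d_vh(d_v)\left(x_v+x_v^2+\sigma_v^2\right)\ge-2h(K)\sum_{v\text{ heavy}}d_v.$

*Proof.* The left side is the sum of $\beta_{vu}=h(d_v)\theta_{vu}(1+\theta_{vu})$ over all heavy $v$ and all $u\in N(v)$. Since $h(d)/d$ is decreasing, every edge satisfies
$$\beta_{vu}+\beta_{uv}=\frac{2\theta_{vu}\bigl(h(d_v)d_u-h(d_u)d_v\bigr)}{d_u+d_v}\ge0.$$
So an edge between heavy nodes contributes a nonnegative amount. An edge from a heavy node $v$ to a light node $u$ contributes $\beta_{vu}\ge-\beta_{uv}\ge-2h(K)$. ∎

*Proof of Lemma 4.* Light nodes contribute to neither $\Phi$ nor $\Phi'$. Sum Lemma 5 over the heavy nodes with weights $d_v$, and apply Lemmas 6 and 7. In the notation of Lemma 5, this gives
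$$\frac{\mathbb E\Phi'}\lambda-\Phi\le\sum_{v\text{ heavy}}d\left(Q+h(K)+\frac{23g}{\sqrt d}-\frac{(1-\omega)g}{400}\right),\tag{9}$$
where
$$Q=\tfrac14\left(2h\sigma^2-h\xi^2-3g(D)\sigma^2\right).$$
Note that $0\le\sigma^2\le1-x^2$. We claim that $Q\le8h(K)$.

If $d<16K$, then $Q\le h/2\le8h(K)$. For $d\ge16K$ we show that $Q\le0$.

- If $x\ge0$, then $D\ge d$. Hence $g(D)\ge h$ and $Q\le0$.
- If $\xi^2\ge2/3$, then $2\sigma^2\le2(1-\xi^2)\le\xi^2$, so $Q\le0$.
- Otherwise $x=-\xi<0$ and $\xi^2<2/3$. Then $\rho=D/d=(1-\xi)/(1+\xi)$ exceeds $1/16$, so $D\ge K$. The equality in (6) gives $\omega(D)/\omega\ge1/(2-\omega)\ge\omega$, and therefore $g(D)\ge\sqrt\rho\,h$.

In the last case it suffices to prove $(2-3\sqrt\rho)\sigma^2\le\xi^2$. This is linear in $\sigma^2$ and true at $\sigma^2=0$. At $\sigma^2=1-\xi^2$ it reads $2-3\xi^2\le3\sqrt\rho\,(1-\xi^2)$. After squaring, this follows from the identity
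$$9(1-\xi)^3(1+\xi)-(2-3\xi^2)^2=\tfrac12(2-3\xi)^2+\tfrac32(2\xi-1)^2(2-3\xi^2),$$
whose right side is nonnegative. The claim is proved.

For $d\ge K$, the function $\gamma(d)=(1-\omega)g=\sqrt K\,d^{1/4}\omega^2$ is increasing. Thus
$$h(K)=K^{-1/4}\gamma(K)\le K^{-1/4}\gamma(d),\qquad\frac g{\sqrt d}=\frac{d^{1/4}+\sqrt K}{\sqrt{Kd}}\,\gamma(d)\le2K^{-1/2}\gamma(d).$$
Each bracket in (9) is therefore at most $\left(9K^{-1/4}+46K^{-1/2}-\frac1{400}\right)\gamma(d)<0$. ∎

### 3.3 Light Nodes

For bounded degrees we use the shattering idea of Beck [3] and of Barenboim et al. [2]. Let $\ell=24K^2$. A *light path* is a path with $\ell$ edges whose nodes are all light. Let $\Lambda$ be the number of light paths. Each node lies on at most $C_1=(\ell+1)K^\ell$ of them.

**Lemma 8.** $\mathbb E\Lambda'\le\frac\lambda2\Lambda+C_1\Phi.$

*Proof.* Given a light path, repeatedly select one of its edges $uv$ and discard all path edges with an end point in $N(u)\cup N(v)$. Each step discards at most $4K$ edges, so at least $6K$ edges are selected. Their sets $N[e]$ are pairwise disjoint. They are therefore matched independently, each with probability at least $1/(2K)$. The path survives with probability at most $\exp(-3)<\lambda/2$.

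Any other light path of the new graph contains a node that was heavy before the iteration. There are at most $\Phi$ such nodes, since $Kg(K)\ge1$. ∎

### 3.4 Proof of Theorem 2

**Upper bound.** Let $\Phi_t$ and $\Lambda_t$ be the values after $t$ iterations. Initially, $\Phi$ can be of order $m^{3/2}$. However, nodes of very large degree rarely survive the first iteration. Since the graph is simple, $\sum_{u\in N(v)}d_u\le2m$. So (5) gives
$$q_v\le\min\left(1,2m/d_v^2\right)\le\left(2m/d_v^2\right)^{1/4}.$$
It follows that
$$\mathbb E\Phi_1\le\sum_vq_vd_v^{3/2}\le(2m)^{1/4}\sum_vd_v=(2m)^{5/4}.$$
By Lemma 4, $\mathbb E\Phi_t\le\lambda^{t-1}(2m)^{5/4}$ for all $t\ge1$. We also have $\Lambda_1\le2C_1m$. Lemma 8 and induction then give
$$\mathbb E\Lambda_t\le\frac{2C_1}\lambda\,\lambda^{t-1}(2m)^{5/4}.$$

By Markov's inequality, the probability that a heavy node or a light path remains after $t$ iterations is $O(\lambda^tm^{5/4})$. If neither remains, every component has maximum degree below $K$ and diameter below $\ell$. It thus has at most $K^\ell$ nodes. An iteration matches the heaviest edge of each component that has an edge, so $K^\ell$ further iterations suffice. Hence
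$$\Pr[T>t+K^\ell]=O\left((m/4^t)^{5/4}\right)\qquad\text{for }t\ge1.$$
A sufficiently large $C$ absorbs the shift by $K^\ell$ and covers the smaller values of $t$. Summing the tail bound over $t\ge\log_4m$ gives the bound on $\mathbb ET$.

**Complete graphs.** Here the unmatched nodes always form a complete graph. Suppose an iteration starts with $\nu\ge3$ nodes and leaves $\nu'$ of them. Then $\mathbb E\nu'=\nu(\nu-2)/(2\nu-3)$, which is within $1/2$ of $\nu/2$. Call the iteration *typical* if $|\nu'-\nu/2|\le\nu^{3/4}$. By Lemma 3 and Chebyshev's inequality, it is atypical with probability at most $16/\sqrt\nu$.

Let $j$ be an integer above a sufficiently large absolute constant, and consider the iterations that start with at least $2^j$ nodes. As long as they are typical, $\nu'\le3\nu/4$. The conditional failure probabilities up to the first atypical iteration are thus dominated by a geometric series. So all these iterations are typical with probability $1-O(2^{-j/2})$.

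In that event, each of them satisfies $\nu'\ge\frac\nu2(1-2\nu^{-1/4})$, and the product of the factors $1-2\nu^{-1/4}$ is at least $1-O(2^{-j/4})\ge1/2$. If there are $t$ such iterations, it follows that $2^j>n2^{-t-1}$. Therefore
$$\Pr[T\le\log_2n-j-1]=O(2^{-j/2}).$$
Summing over $j$ gives $\mathbb ET\ge\log_2n-O(1)$. ∎

The bound $\log_4m+O(1)$ is tight for every value of $m$. To see this, take the largest complete graph with at most $m$ edges and add isolated edges.

## 4 Conclusions

On unweighted simple graphs, local max with new random weights stays close to the one-quarter heuristic in the worst case. Uneven degrees can raise the expected surviving fraction of edges to nearly $9/32$, but no further. They cannot raise the expected number of iterations by more than a constant above that of a complete graph of the same size.

Several questions are left open. For how many consecutive iterations can the surviving fraction stay a fixed amount above $1/4$? What is the optimal constant in place of $32/23$ for the total number of scanned edges? Does Theorem 2 hold with a small constant $C$?
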